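# Minimal number of pivots needed for Gaussian elimination with bounded multipliers on random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian elimination with partial pivoting uses $n-\log n+O(1)$ row interchanges on average on an $n\times n$ Gaussian matrix. We determine how many of these can be saved when the multipliers only need to be bounded by $1/\tau$, for a fixed threshold $\tau\in(0,1]$. For real Gaussian matrices, and for any nonsingular real matrix after Haar orthogonal preconditioning, the least possible number of interchanges is $(\tau^2+o(1))n$ with high probability. The answer is the same if column interchanges are allowed and counted. No orthogonal preconditioner chosen independently of the input improves the constant $\tau^2$ on all inputs. In contrast, the usual form of threshold pivoting uses $n-o(n)$ interchanges on these matrices. We also show that the probability that no interchange is needed is $(n!)^{-\tau^2+o(1)}$. All results are in exact arithmetic, and the upper bound is an existence result that does not supply an efficient algorithm.

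## 1. Introduction and background

Gaussian elimination (GE) solves a linear system $A\mathbf x=\mathbf b$ through a factorization $PAQ=LU$. Here $P,Q$ are permutation matrices, $L$ is unipotent lower triangular and $U$ is upper triangular. GE without pivoting (GENP) takes $P=Q=\mathbf I$. GE with partial pivoting (GEPP) takes $Q=\mathbf I$ and moves a largest entry of each active column to the diagonal, so that the multipliers satisfy $\|L\|_{\max}\le 1$. These pivot movements are costly on parallel machines.

Peca-Medlin [11] found the distribution of the number $\Pi(A)$ of GEPP pivot movements for Gaussian and Haar orthogonal matrices, and for nonsingular matrices after Haar preconditioning. In each case $n-\Pi(A)$ is distributed as the number of cycles of a uniform permutation. Hence $\mathbb E\Pi(A)=n-H_n$, with $H_n$ the harmonic number. None of the random transformations tested in [11] did appreciably better than this on inputs that need $n-1$ movements.

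A standard way to reduce movement is *threshold pivoting* [5]. It accepts a pivot whose magnitude is at least $\tau$ times the largest in its column, which is equivalent to requiring $\|L\|_{\max}\le1/\tau$. Lindquist, Gates, Luszczek and Dongarra [8] report substantial speedups from this relaxation for dense matrices. For $\tau<1$ there are many acceptable row orders, and one can ask for the best of them. The goal of this paper is to find how far the count $n-H_n$ can be improved by any pivoting strategy with bounded multipliers, including strategies that inspect the whole matrix in advance.

Later work on pivot movements has treated GEPP itself, for butterfly matrices [12] and other ensembles [6]. A separate line of work studies the growth factor of random matrices [7, 14, 15], and Shah and Urschel [13] show that recognizing matrices with a row order of bounded growth is NP-complete. We know of no earlier bound on the minimal number of movements for a Gaussian matrix and fixed $\tau<1$, apart from the upper bound given by GEPP.

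### 1.1. Outline of paper

Section 2 states the main result, Theorem 1, and derives its corollaries. Section 3 proves the lower bound, part (I), through a large deviation estimate for the GENP multipliers. Section 4 analyzes a randomized strategy that respects the threshold but moves almost every row. Section 5 shows that most of its movements can be absorbed into a uniformly random relabeling of the rows, which proves part (II). Notation and standard inequalities are collected in Appendix A.

## 2. Pivot movements with bounded multipliers for particular random matrices

For a permutation matrix $P$, let $|P|$ be $n$ minus its number of cycles. This is the least number of transpositions with product $P$. It is also the number of nontrivial factors in the unique form $(n-1\ \ i_{n-1})\cdots(1\ \ i_1)$ with $i_k\ge k$, and so it is the number of pivot movements GE uses to produce $P$ [11, Section 3]. This form also shows that
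$$\#\{P:|P|\le j\}\le 2^nn^j. \tag{1}$$

**Definition 1.** For nonsingular $A$ and $\tau\in(0,1]$, let
$$\Pi_\tau(A)=\min\{|P|: PA=LU,\ \|L\|_{\max}\le1/\tau\},$$
$$\Pi^*_\tau(A)=\min\{|P|+|Q|: PAQ=LU,\ \|L\|_{\max}\le1/\tau\}.$$
If $A=LU$, let $\tau_k(A)=1/\|L\mathbf e_k\|_\infty\in(0,1]$ and $\Gamma(A)=\sum_{k=1}^n\tau_k(A)^2$.

Thus $\tau_k$ is the ratio of the magnitude of the $k$th pivot to the largest magnitude in its active column. When GEPP meets no ties, $\Pi_1=\Pi$.

**Theorem 1.** *Let $A=\Omega B$, where $\Omega\sim\operatorname{Haar}(\mathrm O(n))$ and $B$ is a nonsingular real matrix independent of $\Omega$.*

(I) *For every $\varepsilon>0$ and all large $n$, with probability at least $1-n^{-\varepsilon n/2}$,*
$$|P|+|Q|\ \ge\ \Gamma(PAQ)-\varepsilon n\quad\text{for all permutation matrices }P,Q.$$

(II) *For every fixed $\tau\in(0,1]$, both $\Pi_\tau(A)/n$ and $\Pi_\tau^*(A)/n$ converge to $\tau^2$ in probability and in mean as $n\to\infty$.*

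The proof is given in Section 3 for (I) and in Sections 4 and 5 for (II).

The theorem covers Haar matrices, the two-sided Haar transformations of [11], and, through the $QR$ factorization, the Ginibre ensemble $\operatorname{Gin}(n,n)$. Right multiplication by a nonsingular upper triangular matrix does not change the $L$ factor. Applying this with the $QR$ factorizations of $BQ$ and $B$, as in [11], gives
$$\Gamma(PAQ)\sim\Gamma(G),\qquad \Pi_\tau(A)\sim\Pi_\tau(G),\qquad G\sim\operatorname{Gin}(n,n), \tag{2}$$
for each fixed $P,Q$.

**Example 1.** Asymptotically, multipliers bounded by $2$ require $n/4$ movements, and multipliers bounded by $10$ require $n/100$. Taking $\tau=1$ shows that rook and complete pivoting use at least $n-o(n)$ row and column movements in total.

Part (I) says that better pivots must be paid for with more movements. This makes the usual implementation of threshold pivoting far from optimal.

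**Corollary 1.** *Let $A$ be as in Theorem 1 and fix $\tau\in(0,1]$. Suppose a row pivoting strategy keeps the diagonal entry only when it passes the threshold test, and selects a largest entry of the column whenever it makes a movement. Then it uses $n-o(n)$ movements with probability tending to $1$, even if it inspects all of $A$ first.*

*Proof.* Such a strategy has $\Gamma(PA)\ge|P|+\tau^2(n-|P|)$. So (I) gives $n-|P|\le\varepsilon n/\tau^2$. ∎

The next corollary explains the experiments in [11] mentioned above.

**Corollary 2.** *Fix $\tau\in(0,1]$. Taking the infimum over all laws of a pair $(\Omega_1,\Omega_2)$ of orthogonal matrices, and the supremum over nonsingular real $B$,*
$$\inf\ \sup_B\ \mathbb E\,\Pi_\tau(\Omega_1B\Omega_2)=(\tau^2+o(1))n.$$
*The same holds for $\Pi_\tau^*$. For $\Pi_1$ the value is exactly $n-H_n$.*

*Proof.* If $B$ is Haar and independent of the pair, then $\Omega_1B\Omega_2$ is Haar. This gives the lower bounds. Taking $\Omega_1$ Haar and $\Omega_2=\mathbf I$ gives the upper bounds, by (2). ∎

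For $\tau=1$, no movement is needed with probability exactly $1/n!$. This extends as follows.

**Corollary 3.** *Let $A$ be as in Theorem 1, and fix $\tau\in(0,1]$ and $0\le a<\tau^2$. Then*
$$\mathbb P(\Pi_\tau(A)\le an)=(n!)^{-(\tau^2-a)+o(1)}.$$
*In particular, GENP gives $\|L\|_{\max}\le1/\tau$ with probability $(n!)^{-\tau^2+o(1)}$.*

*Proof.* The upper bound follows from (1), (2) and Proposition 1 below. For the lower bound, suppose $\Pi_\tau(A)\le(\tau^2+\varepsilon)n$, which has probability at least $1/2$ for large $n$. Factor a minimizing $P$ as $P_1P_2$, with $|P_1|\le an$ and $|P_2|\le(\tau^2+\varepsilon-a)n+1$. Then $\Pi_\tau(P_2A)\le an$. Since $P_2A\sim A$ for each fixed $P_2$, a union bound gives
$$\tfrac12\le2^nn^{(\tau^2+\varepsilon-a)n+1}\,\mathbb P(\Pi_\tau(A)\le an).\qquad∎$$

**Remark 1.** The constant $\tau^2$ has a simple heuristic explanation. A typical column passes the threshold test with probability $n^{-\tau^2+o(1)}$, while each movement offers about $n$ choices. However, the columns of $L$ are dependent, and so are the outcomes of different choices. The proofs consist of controlling these two dependencies.

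## 3. Multipliers of a Gaussian matrix without pivoting

Let $G=LU\sim\operatorname{Gin}(n,n)$. Fix $\delta\in(0,1/2)$, put $m=\lfloor(1-\delta)n\rfloor$, and let
$$X=G_{[m],[m]},\qquad Y=G_{[n]\setminus[m],[m]}.$$
For $k\le m$, let $x_k\in\mathbb R^k$ be the vector with $k$th coordinate $1$ that is orthogonal to the first $k-1$ rows of $G$. It depends only on $X$, and $Gx_k=U_{kk}L\mathbf e_k$. Therefore
$$|U_{kk}|\ge\tau_k(G)\,\|Yx_k\|_\infty. \tag{3}$$

If the $x_k$ point in similar directions, many of the norms $\|Yx_k\|_\infty$ can be unusually small at once. We handle this by projecting out a few of the $x_k$. For $S\subset[m]$, let
$$E_k=\operatorname{span}\{x_l:l\in S,\ l<k\},\qquad w_k=\mathsf P_{E_k^\perp}x_k.$$

The next lemma shows that the pivots can still be described by independent Gaussians after this projection. It uses a variant of the recursive residuals of Brown, Durbin and Evans [3], together with Gaussian conditioning as in [2].

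**Lemma 1.** *For each deterministic $S\subset[m]$, there are random $c_k\in(0,1]$, for $k\in[m]\setminus S$, such that the variables $g_k=c_kU_{kk}/\|w_k\|$ are iid $N(0,1)$ and*
$$\prod_{k\in[m]\setminus S}c_k\ \ge\ \|X\|^{-|S|}\prod_{k\in S}\frac{|U_{kk}|}{\|w_k\|}. \tag{4}$$

*Proof.* Almost surely all leading minors of $X$ are nonzero. Let
$$H_k=\{y\in\mathbb R^{k-1}:y\perp XE_k\},$$
which has dimension $k-1-\dim E_k$. For $y\in\mathbb R^k$ we have $y^TXx_k=y(k)U_{kk}$. So if $k\in S$, then $H_{k+1}=H_k$. If $k\notin S$, then $H_{k+1}=H_k\oplus\mathbb Ry_k$ for a unique unit vector $y_k\perp H_k$ with $c_k:=y_k(k)>0$. In that case
$$g_k=y_k^TXx_k/\|w_k\|=y_k^TXw_k/\|w_k\|.$$

Let $\mathcal F_k$ record $E_l$ and $H_l$ for $l\le k$, the restriction of $X$ to $E_k$, and the restriction of $X^T$ to $H_k$. Then $y_k$ is $\mathcal F_k$-measurable. So is $w_k$, because it is the only $w\in\mathbb R^k$ satisfying
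$$w(k)=1,\qquad w\perp E_k,\qquad Xw\perp H_k.$$
Indeed, the difference $d$ of two solutions lies in $\mathbb R^{k-1}$ and has $\mathsf P_{k-1}Xd\in\mathsf P_{k-1}XE_k$. Hence $d\in E_k\cap E_k^\perp=\{0\}$.

By induction, given $\mathcal F_k$, the block $\mathsf P_{H_k^\perp}X\mathsf P_{E_k^\perp}$ has iid $N(0,1)$ entries in any $\mathcal F_k$-measurable orthonormal bases. This holds because passing to $\mathcal F_{k+1}$ reveals one column of the block (along $w_k$) if $k\in S$, and one row (along $y_k$) if $k\notin S$. So $g_k$ is $N(0,1)$ given $\mathcal F_k$, and it is $\mathcal F_{k+1}$-measurable. This proves the first claim.

For (4), let $D_k$ be the factor by which $\mathsf P_{k-1}X$ multiplies volumes in $E_k$, with $D_k=1$ if $E_k=\{0\}$. If $k\in S$, then $\mathsf P_kXx_k=U_{kk}\mathbf e_k$ gives
$$D_{k+1}\|w_k\|=|U_{kk}|D_k.$$
If $k\notin S$, then $\mathsf P_{k-1}$ multiplies volumes in $\mathsf P_kXE_k$ by the distance from $\mathbf e_k$ to that subspace. This distance is $\|\mathsf P_{H_{k+1}}\mathbf e_k\|=c_k$, so $D_k=c_kD_{k+1}$. Multiplying these identities and using $D_{m+1}\le\|X\|^{|S|}$ gives (4). ∎

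**Proposition 1.** *For every $\varepsilon>0$, all large $n$ and all real $y$,*
$$\mathbb P(\Gamma(G)\ge y)\le n^{-y+\varepsilon n}.$$

*Proof.* Fix $t_1,\dots,t_n\in[0,1]$ and let $\Sigma=\sum_k t_k^2$. We first show that, for $n$ large in terms of $\delta$ only,
$$\mathbb P(\tau_k(G)\ge t_k\text{ for all }k)\le n^{-\Sigma+8\delta n}. \tag{5}$$
We may assume $\Sigma\ge2\delta n$.

Let $J=\{k\le m:t_k\ge\delta\}$ and $r=\sqrt{2(1-\delta)\log n}$. Define a random set $S^*\subset J$ recursively. An index $k\in J$ belongs to $S^*$ if $\|Yx_k\|_\infty<r\|w_k\|$, where $w_k$ is formed using $S^*\cap[k-1]$.

Fix a deterministic $S$ and condition on $X$. The vectors $Yw_k/\|w_k\|$, for $k\in S$, are independent standard Gaussian vectors of length at least $\delta n$. Each $Yx_k/\|w_k\|$ is the corresponding vector plus a combination of the earlier ones. Shifting a centered Gaussian does not increase the probability of a centered interval. Hence
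$$\mathbb P(S^*=S)\le\mathbb P(|Z|<r)^{\delta n|S|}\le\exp(-|S|n^{\delta/2}).$$

It follows that, outside an event of probability $n^{-3n/2}$,
$$|S^*|\le n^{1-\delta/4},\qquad\|X\|\le n,\qquad\|Yx_k\|_\infty\ge n^{-2/\delta}\|x_k\|\ \text{ for all }k\le m. \tag{6}$$
The three failure probabilities are at most $2^n\exp(-n^{1+\delta/4})$, $e^{-n^2/4}$ by (A1), and $n\cdot(n^{-2/\delta})^{\delta n}$, respectively.

Now suppose that (6) holds, that $\tau_k(G)\ge t_k$ for all $k$, and that $S^*=S$. For $k\in S$, (3) gives $|U_{kk}|/\|w_k\|\ge\delta n^{-2/\delta}$. So (4) gives $\prod c_k\ge e^{-o(n)}$. Since every $c_k\le1$, all but $o(n)$ of them are at least $1-\delta$.

For $k\in J\setminus S$, (3) gives $|g_k|\ge c_kt_kr$. Also $\sum_{k\in J}t_k^2\ge\Sigma-(\delta+\delta^2)n-1$. Therefore
$$\sum_{k\in[m]\setminus S}g_k^2\ge2(1-\delta)^3(\Sigma-2\delta n)\log n.$$
For each fixed $S$ the $g_k$ are iid $N(0,1)$, and $\mathbb Ee^{(1-\delta)Z^2/2}=\delta^{-1/2}$. By Markov's inequality and a union bound over $S$, the left side of (5) is at most
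$$n^{-3n/2}+2^n\delta^{-n/2}n^{-(1-\delta)^4(\Sigma-2\delta n)}\le n^{-\Sigma+8\delta n}.$$

Finally, round each $\tau_k(G)$ down to a multiple $t_k$ of $\delta$. There are at most $(1+1/\delta)^n$ outcomes, and $\Gamma(G)\le\Sigma+2\delta n$. So (5) proves the proposition with $\varepsilon=11\delta$. ∎

### 3.1. Proof of (I) of Theorem 1

By (1), at most $(j+1)4^nn^j$ pairs $(P,Q)$ have $|P|+|Q|=j$. By (2) and Proposition 1, each such pair has $\Gamma(PAQ)\ge j+\varepsilon n$ with probability at most $n^{-j-3\varepsilon n/4}$. Summing over $j\le2n$ gives a total of at most $n^{-\varepsilon n/2}$ for large $n$. ∎

## 4. A randomized threshold pivoting strategy

In this section and the next, $A\sim\operatorname{Gin}(n,n)$ has rows $a_1,\dots,a_n$, and $\tau<1$. Fix $\tau^2<\beta<\alpha<1$ and $\delta,\eta\in(0,1/2)$. Put
$$t=\sqrt{2\beta\log n},\qquad p=\mathbb P(|Z|\ge t)=n^{-\beta+o(1)},\qquad\kappa=\min(1,\beta/\tau^2-1).$$
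Then $\mathbb P(|Z|>t/\tau)\le n^{-1-\kappa}$. We also use the scales
$$\lambda=\lceil\log n\rceil,\qquad\Delta=\lceil e^{(\log\lambda)^2}\rceil,\qquad b=\Delta^3.$$
Thus $\Delta$ exceeds every fixed power of $\lambda$, while $b=n^{o(1)}$.

Split $[n]$ into consecutive blocks of length $b$, the last possibly incomplete. The first $s=\lceil\alpha b\rceil$ indices of each block are *free*, and the remaining $f=b-s$ are *fixed*. This divides both the steps and the original rows into two *classes*. Write $F$ for the set of fixed indices. Let $m$ now be the largest multiple of $b$ not exceeding $(1-\delta)n$.

Let $\sigma(k)$ be the original index of the $k$th pivot row, and let $z_k=a_{\sigma(k)}$. Let $v_k\in\mathbb R^k$ be the unit vector orthogonal to $z_1,\dots,z_{k-1}$ with positive $k$th coordinate. The active column at step $k$ is proportional to the numbers $\langle a_j,v_k\rangle$ over the unused rows.

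**The strategy.** At step $k\le m$, call an unused row $a$

- *large* if $|\langle a,v_k\rangle|>t/\tau$;
- a *candidate* if it has the class of $k$ and $t\le|\langle a,v_k\rangle|\le t/\tau$.

If there is a candidate and no large row, the step is *regular*. Each unused row receives a fresh $\operatorname{Exp}(1)$ clock, the candidate with the smallest clock becomes the pivot row, and $\theta_k$ is the value of that clock. In particular, the pivot row is a uniformly chosen candidate.

Otherwise the step is *exceptional*: use the GEPP pivot and set $\theta_k=0$. After step $m$, always use GEPP. The resulting order has $\|L\|_{\max}\le1/\tau$.

Let $\mathcal H_k=(\sigma(l),z_l,\theta_l)_{l<k}$ be the history before step $k$. It determines $v_1,\dots,v_k$. Put $c=\delta\min(\alpha,1-\alpha)/3$ and $K_0=1+4/c$.

**Definition 2.** The history $\mathcal H_k$ is *good* if:

- **(G1)** at most $n^{1-\kappa/2}$ steps before $k$ were exceptional, and each of them selected a large row;
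- **(G2)** $\theta_l\le\lambda^2/(np)$ for all $l<k$, and $p\sum_{l<k}\theta_l\le K_0$;
- **(G3)** $|\langle v_l,v_{l'}\rangle|\le\lambda^{-6}$ whenever $l,l'\le k$ and $|l-l'|\ge\Delta$.

If $\mathcal H_k$ is good and $k\le m$, then all earlier histories are good and each class has at least $cn$ unused rows. All asymptotic estimates below are uniform over steps, blocks and good histories.

For GEPP, Huang and Tikhomirov [7] use the fact that the unused rows are conditionally independent given the pivot rows. The clocks preserve this property. Let
$$\mathcal C_l=\{a:|\langle a,v_l\rangle|\ge t\},\qquad\gamma_l=\gamma(\,\cdot\mid\mathcal C_l).$$
Under (G1), the recorded choices impose a separate condition on each unused row and its own clocks. Integrating out those clocks shows that, given $\mathcal H_k$, the unused rows are independent. The density $\varphi_k$ of such a row with respect to $\gamma$ depends only on its class, and is proportional to $\mathbf 1_{\mathcal K}\,e^{-\xi}$. Here
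$$\mathcal K=\bigcap_{l<k}\big\{a:|\langle a,v_l\rangle|\le\max(t/\tau,|\langle z_l,v_l\rangle|)\big\},\qquad\xi=\sum_{l<k,\ l\text{ in the class}}\theta_l\mathbf 1_{\mathcal C_l}.$$

**Lemma 2.** *Suppose $j\le k\le m$ and $\mathcal H_k$ is good. For either class,*
$$\varphi_j\le K_1:=2e^{K_0}\qquad\text{and}\qquad\int|\varphi_j-1|\,d\gamma_k=o(1).$$

*Proof.* Form $\mathcal K$ and $\xi$ at time $j$. Let $\Lambda=p\sum\theta_l\le K_0$, summed over the same indices as $\xi$. We show that, under both $\gamma$ and $\gamma_k$, the set $\mathcal K$ has probability $1-o(1)$ and $\xi-\Lambda\to0$ in probability. Then $\mathbf 1_{\mathcal K}e^{-\xi}-e^{-\Lambda}\to0$ in $L^1$ of both measures, and normalizing proves the lemma.

Consider $\gamma_k$. Apply (G3) and Lemma 5 (Appendix A) to the indices $l\le k-\Delta$, and the bound $\gamma_k\le\gamma/p$ to the others. This gives
$$\gamma_k(\mathcal K^c)\le2n^{-\kappa}+\Delta n^{-1-\kappa}/p=o(1).$$

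The indices $l>k-\Delta$ contribute at most $\Delta\lambda^2/(np)=o(1)$ to $\xi$ and to $\Lambda$, so we discard them. For the remaining indices, Lemma 5 gives
$$\gamma_k(\mathcal C_l)=(1+o(1))p,\qquad\gamma_k(\mathcal C_l\cap\mathcal C_{l'})=(1+o(1))p^2\quad\text{if }|l-l'|\ge\Delta.$$
The pairs with $|l-l'|<\Delta$ contribute at most $4\Lambda\Delta\lambda^2/(np)=o(1)$ to the second moment. So the remaining sum has mean $\Lambda+o(1)$ and variance $o(1)$.

The argument for $\gamma$ is the same, with nothing discarded. ∎

Given a good $\mathcal H_k$, an unused row is therefore large with probability at most $K_1n^{-1-\kappa}=o(p)$. An unused row in the class of $k$ is a candidate with probability $(1+o(1))p$. This has three consequences.

- **(a)** Step $k$ has no candidate with probability at most $e^{-cnp/2}$. It is exceptional with probability $O(n^{-\kappa})$.
- **(b)** If the class of $k$ has $n'$ unused rows, there are at least $e^{-\eta/2}n'p$ candidates, except with probability $O(1/(np))$. This is Chebyshev's inequality.
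- **(c)** The law of $z_k$ is within $o(1)$ of $\gamma_k$ in total variation. Indeed, given that the step is regular, $z_k$ has the law of an unused row conditioned to be a candidate.

**Lemma 3.** *The history $\mathcal H_{m+1}$ is good with probability $1-o(1)$.*

*Proof.* Let $\zeta$ be the first $k\le m+1$ for which $\mathcal H_k$ is not good, with $\zeta=\infty$ if there is none. The estimates above apply to all steps $k<\zeta$ with $k\le m$. We show that each condition fails at $\zeta$ with probability $o(1)$.

For (G1), this follows from (a) and Markov's inequality.

For (G2), if $\mathcal H_k$ is good and $0<y\le1$, then
$$\mathbb P(\theta_k>y\mid\mathcal H_k)\le\big(1-\tfrac p2(1-e^{-y})\big)^{cn}\le e^{-cnpy/4}.$$
Taking $y_0=\lambda^2/(np)$ and a union bound handles the first requirement. The variables $p\min(\theta_k,y_0)$ are at most $\lambda^2/n$ and have conditional means at most $4/(cn)$. So (A2) handles the second.

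For (G3), fix $k,l$ with $k+\Delta\le l\le m+1$. For $k\le i\le l$, let
$$N_i=\{x\in\mathbb R^l:x\perp z_1,\dots,z_{i-1}\},\qquad d_i=\dim N_i=l-i+1,\qquad u_i=\mathsf P_{N_i}v_k.$$
Then $\|u_k\|=1$, $\|u_l\|=|\langle v_k,v_l\rangle|$, and
$$\|u_{i+1}\|^2=\|u_i\|^2-\frac{\langle z_i,u_i\rangle^2}{\|\mathsf P_{N_i}z_i\|^2}. \tag{7}$$
Call step $i$ *productive* if $|\langle z_i,u_i\rangle|\ge\|u_i\|/4$ and $\|\mathsf P_{N_i}z_i\|^2\le10d_i$.

Suppose $\mathcal H_i$ is good and $d_i\ge\lambda^2$. For $z\sim\gamma$, the conditional probability of $|\langle z,u_i\rangle|<\|u_i\|/4$ given $\langle z,v_i\rangle=h$ is nonincreasing in $|h|$. Its probability under $\gamma_i$ is therefore at most $\mathbb P(|Z|<1/4)<1/5$.

Since $v_i\in N_i$, the mean of $\|\mathsf P_{N_i}z\|^2$ under $\gamma_i$ is at most $d_i+t^2+2\le2d_i$. By Markov's inequality and (c), step $i$ is productive with conditional probability at least $3/5-o(1)\ge1/2$.

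Count all steps $i\ge\zeta$ as productive. Let $D$ be a power of $2$ with $\lambda^2\le D\le\Delta/2$. By (A2), at least $D/4$ of the steps with $D\le d_i<2D$ are productive, except with probability $e^{-D/8}$. With probability $1-o(1)$ this holds for all $k,l,D$ at once.

If also $l\le\zeta$, then (7) shows that each such range of steps multiplies $\|u_i\|^2$ by at most
$$\Big(1-\frac1{320D}\Big)^{D/4}\le e^{-1/1280}.$$
There are at least $(\log\lambda)^2$ ranges for large $n$. Hence $\langle v_k,v_l\rangle^2\le e^{-(\log\lambda)^2/1280}\le\lambda^{-12}$. ∎

## 5. Relabeling the rows

We now show that the rows selected at the fixed steps come in nearly uniformly random order. Each of these rows passes a test of probability $p$. However, the test depends on the choices at the preceding free steps, and averaging over those choices hides it. The proof compares a planted law with the uniform law through a truncated second moment, in the spirit of [1].

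Fix a block $I\subset[m]$ with first index $k_0$, and write $\mathcal H=\mathcal H_{k_0}$ and $\varphi=\varphi_{k_0}$. Let $\mathcal R$ be the set of indices of the fixed rows unused before this block. Put $n_F=|\mathcal R|$, and let $n_T$ be the number of unused free rows. Let $\mathbf J$ be the list of the $f$ values of $\sigma$ at the fixed steps of $I$.

**Lemma 4.** *On good $\mathcal H$, conditionally on $(A,\mathcal H)$, the list $\mathbf J$ can be coupled with a list $\mathbf J^*$ of $f$ iid uniform elements of $\mathcal R$ so that*
$$\mathbb E\big[\mathbf 1_{\{\mathcal H\text{ good}\}}\,d_{\mathrm{Ham}}(\mathbf J,\mathbf J^*)\big]\le(2\sqrt\eta+o(1))b.$$

*Proof.* **Step 1: truncation.** Consider lists $\omega=(\mathbf i,\mathbf j)$ of $s$ distinct unused free rows followed by $f$ distinct unused fixed rows. Appending $\omega$ to the earlier pivot rows defines $z_k$ and $v_k$ for $k\in I$. Call $\omega$ *typical* if:

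- **(T1)** $|\langle z_k,v_k\rangle|\ge t$ for all $k\in I$;
- **(T2)** $|\langle v_k,v_l\rangle|\le\lambda^{-6}$ for all $k,l\in I$ with $|k-l|\ge\Delta$;
- **(T3)** $\prod_{k\in I}\max(1,\varphi(z_k))\le e^{\eta b}$, where $\varphi$ is taken for the class of $k$.

Let $q(\omega)$ be the probability, given $(A,\mathcal H)$, that all of the following occur: the strategy selects $\omega$; the list $\omega$ is typical; and every step of $I$ is regular, with at least $e^{-\eta}n_Tp$ candidates if it is free and at least $e^{-\eta}n_Fp$ if it is fixed. Set $q=0$ if $\mathcal H$ is not good. A regular step chooses its candidate uniformly, so
$$q(\omega)\le e^{\eta b}(n_Tp)^{-s}(n_Fp)^{-f}\,\mathbf 1_{\{\omega\text{ typical}\}}. \tag{8}$$

Moreover,
$$\mathbb E\sum_\omega q(\omega)=1-o(1). \tag{9}$$
Lemma 3, (a) and (b) give every requirement except (T3), since $b=n^{o(1)}$. By Lemma 2 and (c), $\log\max(1,\varphi(z_k))$ has conditional mean $o(1)$ on good $\mathcal H_k$. Markov's inequality then gives (T3).

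**Step 2: pairs of lists.** Fix a good $\mathcal H$ and two lists $\omega=(\mathbf i,\mathbf j)$ and $\omega'=(\mathbf i',\mathbf j)$ with the same fixed rows. Let $d$ be the number of rows of $\mathbf i'$ that do not occur in $\mathbf i$, and call these rows *new*.

When both lists are typical, (T3) bounds the joint density of their rows by $e^{2\eta b}$. Hence
$$\mathbb P(\omega,\omega'\text{ typical}\mid\mathcal H)\le e^{2\eta b}\,\mathbb P_\gamma(\mathcal E), \tag{10}$$
where $\mathcal E$ is the event that both lists satisfy (T1) and (T2), and under $\mathbb P_\gamma$ the rows involved are independent with law $\gamma$. Put $\eta_0=(\alpha-\beta)/2$. We claim that
$$\mathbb P_\gamma(\mathcal E)\le\begin{cases}p^{s+d+f}&\text{for all }d,\\ e^{o(b)}p^{s+d+2f}&\text{if }d\ge\eta_0b.\end{cases} \tag{11}$$

Expose the rows of $\mathbf i$, then the new rows, then the rows of $\mathbf j$, each group in its own order. Each row is tested in (T1) against a unit vector determined by $\mathcal H$ and the rows already exposed. This gives the first bound.

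For the second, let $v_k'$ denote the unit vectors defined by $\omega'$. Call a fixed step $k$ *aligned* if $|\langle v_k,v_k'\rangle|>\lambda^{-2}$. Whether $k$ is aligned is known before its row is exposed. That row passes both of its tests with probability at most $p$ if $k$ is aligned, and $(1+o(1))p^2$ otherwise, by Lemma 5.

The product, over the exposed rows, of the indicator of passing divided by its bound has mean at most $1$. So the part of $\mathcal E$ with at most $b/\lambda^2$ aligned steps has probability at most
$$(1+o(1))^fp^{s+d+2f-b/\lambda^2}=e^{o(b)}p^{s+d+2f}.$$

Now suppose that (T2) holds and more than $b/\lambda^2$ steps are aligned. Put $M=2\lambda^8\Delta$, and cover the fixed steps of $I$ by at most $2b/M$ windows of $M$ consecutive fixed steps. Some window $\{k_1,\dots,l\}$ contains at least $\lambda^6\Delta$ aligned steps. It therefore contains a set $W$ of $\lambda^6$ aligned steps at mutual distances at least $\Delta$.

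Let $N$ and $N'$ be the subspaces of $\mathbb R^l$ orthogonal to the first $k_1-1$ pivot rows for $\omega$ and $\omega'$, respectively. Both have dimension $M$, and $v_k\in N$ and $v_k'\in N'$ throughout the window. By (T2), the Gram matrix of $(v_k)_{k\in W}$ has norm at most $2$. So $\sum_{k\in W}v_kv_k^T\preceq2\mathsf P_N$, and
$$2\operatorname{tr}(\mathsf P_N\mathsf P_{N'})\ge\sum_{k\in W}\|\mathsf P_{N'}v_k\|^2\ge\lambda^6\lambda^{-4}=\lambda^2. \tag{12}$$

Fix a window and condition on all rows except the $d$ new ones. Then $N$ is determined, and $N'$ is a uniformly random $M$-dimensional subspace of a determined space $V$ of dimension $M+d$. Write $N'=OV_0$, with $V_0\subset V$ fixed and $O$ Haar on $\mathrm{SO}(V)$. The function
$$\operatorname{tr}(\mathsf P_N\mathsf P_{N'})^{1/2}=\|\mathsf P_NO\mathsf P_{V_0}\|_F$$
is $1$-Lipschitz in $O$. Its mean square is at most $M^2/(M+d)$, which is at most $1$ for large $n$ because $d\ge\eta_0\Delta^3$.

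By (A4), (12) has probability at most $e^{-c'b\lambda^2}$ for some $c'=c'(\eta_0)>0$. Summed over the windows, this is still much smaller than $p^{2b}\le p^{s+d+2f}$. This proves (11).

**Step 3: the second moment.** Let $\bar q(\mathbf j)=\sum_{\mathbf i}q(\mathbf i,\mathbf j)$. At most $n_F^f\,n_T^{s+d}s^{2(s-d)}$ triples $(\mathbf i,\mathbf i',\mathbf j)$ have a given value of $d$. Put $\rho=s^2/(n_Tp)=n^{-(1-\beta)+o(1)}$. Combining (8), (10) and (11) gives
$$\mathbb E\Big[\sum_{\mathbf j}\bar q(\mathbf j)^2\,\Big|\,\mathcal H\Big]\le e^{4\eta b}n_F^{-f}\Big(\sum_{0\le d<\eta_0b}\rho^{s-d}p^{-f}+e^{o(b)}\sum_{\eta_0b\le d\le s}\rho^{s-d}\Big).$$
The second sum is at most $2$. Each term of the first sum is at most $n^{-(\eta_0-o(1))b}$, because
$$(1-\beta)(\alpha-\eta_0)-\beta(1-\alpha)=\alpha-\beta-(1-\beta)\eta_0\ge\eta_0.$$
This is where the condition $\alpha>\beta$ is used. We conclude that
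$$\mathbb E\Big[\sum_{\mathbf j}\bar q(\mathbf j)^2\,\Big|\,\mathcal H\Big]\le e^{(4\eta+o(1))b}n_F^{-f}. \tag{13}$$

**Step 4: the coupling.** Let $\mu$ be the law of $\mathbf J$ given $(A,\mathcal H)$, so that $\bar q\le\mu$. Let $\nu$ be the uniform law on $\mathcal R^f$.

Obtain $q'$ from $\bar q$ by deleting every atom larger than $e^{5\eta b}n_F^{-f}$. The deleted mass is at most $e^{-5\eta b}n_F^f\sum\bar q^2$. By (9) and (13), the total mass $|q'|$ has mean $1-o(1)$.

The probability measure $\mu'=q'+(1-|q'|)\nu$ is within $1-|q'|$ of $\mu$ in total variation, and $\mu'\le2e^{5\eta b}\nu$. Its relative entropy with respect to $\nu$ is therefore at most $5\eta b+1$. By (A3), $\mu'$ and $\nu$ have a coupling with expected Hamming distance at most $2\sqrt\eta\,b$ for large $n$. Composing this with a maximal coupling of $\mu$ and $\mu'$ proves the lemma. ∎

### 5.1. Proof of (II) of Theorem 1

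We first show that
$$\limsup_{n\to\infty}\ \mathbb E\,\Pi_\tau(A)/n\le\tau^2. \tag{14}$$
This is trivial for $\tau=1$. By (2), we may assume that $\tau<1$ and $A\sim\operatorname{Gin}(n,n)$.

Run the strategy of Section 4. We construct a uniformly random permutation $\pi$ of $F$ that is independent of $A$ and agrees with $\sigma$ at most fixed steps.

Treat the blocks of $[m]$ in order. If the history $\mathcal H$ before a block is good, generate $\mathbf J^*$ from $(A,\mathcal H,\mathbf J)$ by the coupling in Lemma 4, using fresh randomness. The earlier values of $\pi$ are functions of $(A,\mathcal H)$ and earlier auxiliary randomness. So $\mathbf J^*$ is still uniform on $\mathcal R^f$ after conditioning on them.

For each fixed step $k$ of the block in turn, generate $\pi(k)$ from the corresponding entry $J_k^*$. To do so, use a maximal coupling of the uniform law on $\mathcal R$ with the uniform law on the elements of $F$ not yet taken by $\pi$. If $\mathcal H$ is not good, sample $\pi(k)$ directly from the latter law. Do the same for the fixed indices after $m$.

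Given $A$ and the earlier values of $\pi$, each $\pi(k)$ is uniform on the remaining elements of $F$. Hence $\pi$ is uniform and independent of $A$. Extend it by the identity on the free indices.

Let $\chi_r$ count the fixed steps in the first $r$ blocks at which $\pi(k)\ne\sigma(k)$. Suppose the history before block $r+1$ is good. Throughout that block, $\mathcal R$ and the set still available to $\pi$ differ in at most $2\chi_r+n^{1-\kappa/2}+b$ elements, by (G1). Since $|\mathcal R|\ge cn$, we have $\pi(k)\neq J_k^*$ with conditional probability at most $2\chi_r/(cn)+o(1)$.

Lemmas 3 and 4 now give
$$\mathbb E\chi_{r+1}\le\Big(1+\frac{2b}{cn}\Big)\mathbb E\chi_r+(2\sqrt\eta+o(1))b.$$
There are at most $n/b$ blocks, so
$$\mathbb E\chi_{m/b}\le e^{2/c}(2\sqrt\eta+o(1))n.$$

Let $A'$ be the matrix whose $k$th row is $a_{\pi(k)}$. Then $A'\sim\operatorname{Gin}(n,n)$. Taking its rows in the order $\pi^{-1}\sigma$ gives $z_1,\dots,z_n$, and hence multipliers bounded by $1/\tau$.

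The permutation $\pi^{-1}\sigma$ fixes at least $fm/b-\chi_{m/b}$ points. A permutation that moves $j$ points is a product of at most $j$ transpositions. Therefore
$$\mathbb E\,\Pi_\tau(A)=\mathbb E\,\Pi_\tau(A')\le\big(\alpha+\delta+2e^{2/c}\sqrt\eta+o(1)\big)n.$$
The constant $c$ does not depend on $\eta$. Letting $\eta\to0$, and then $\delta\to0$ and $\alpha\downarrow\tau^2$, proves (14).

Now let $A$ be as in Theorem 1. Every factorization with $\|L\|_{\max}\le1/\tau$ has $\Gamma(PAQ)\ge\tau^2n$. So (I) gives
$$\Pi_\tau(A)\ge\Pi_\tau^*(A)\ge(\tau^2-\varepsilon)n$$
with probability tending to $1$. Together with (14), this gives convergence of both ratios to $\tau^2$ in mean, and hence in probability. ∎

## 6. Conclusions

For orthogonally invariant inputs, bounding the multipliers by $1/\tau$ costs a fraction $\tau^2$ of the pivot movements used by GEPP, to leading order. No strategy or independent orthogonal preconditioner does better on all inputs. Reaching this fraction requires moving rows that are not the largest in their column, by Corollary 1.

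Several questions remain. Our proof does not find a near-optimal order efficiently, and it does not estimate the growth factor of that order. It gives no useful rate of convergence, so it makes no prediction for matrices of practical size. It also uses Gaussian invariance throughout, and we do not know whether the constant $\tau^2$ persists for other iid entries.

## Appendix A. Notation and preliminaries

We write $[n]=\{1,\dots,n\}$ and identify $\mathbb R^k$ with the span of the first $k$ basis vectors $\mathbf e_i$. The orthogonal projection onto a subspace $N$ is $\mathsf P_N$, and $\mathsf P_k=\mathsf P_{\mathbb R^k}$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{\max}$ is the largest magnitude of an entry. The Hamming distance is $d_{\mathrm{Ham}}$.

Throughout, $Z\sim N(0,1)$, $\gamma$ is the standard Gaussian measure on $\mathbb R^n$, and $\operatorname{Gin}(n,n)$ is the ensemble with iid $N(0,1)$ entries. The symbol $\sim$ denotes equality in distribution.

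We use the following standard results.

- **(A1)** [4] A square matrix $X$ of order at most $n$ with iid $N(0,1)$ entries satisfies $\mathbb P(\|X\|\ge2\sqrt n+y)\le e^{-y^2/2}$ for $y\ge0$.
- **(A2)** (Azuma–Hoeffding) For $N$ adapted variables in $[0,a]$, the sum exceeds the sum of the conditional means by $y>0$ with probability at most $e^{-2y^2/(Na^2)}$. The same bound holds for the lower tail.
- **(A3)** (Marton [9]) Let $\nu$ be a product probability measure on a product of $f$ finite sets. Any probability measure $\mu$ can be coupled with $\nu$ so that the expected Hamming distance is at most $\sqrt{fD(\mu\|\nu)/2}$, where $D$ is relative entropy.
- **(A4)** [10, Theorem 5.17] There is an absolute constant $c_0>0$ with the following property. If $h$ is $1$-Lipschitz on $\mathrm{SO}(N)$ in the Frobenius norm and $O$ is Haar, then $\mathbb P(h(O)\ge\mathbb Eh(O)+y)\le e^{-c_0(N-2)y^2}$ for $y\ge0$.

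**Lemma 5.** *Let $j\le3$, and let $u_1,\dots,u_j$ be unit vectors whose pairwise inner products have magnitude at most $\lambda^{-2}$. If $0\le y_i\le C\sqrt\lambda$ for a fixed $C$, then*
$$\gamma\{a:|\langle a,u_i\rangle|\ge y_i\text{ for all }i\}=(1+O(1/\lambda))\prod_i\mathbb P(|Z|\ge y_i).$$

*Proof.* The Gram matrix has eigenvalues in $[1-2\lambda^{-2},1+2\lambda^{-2}]$. Up to factors $1+O(\lambda^{-2})$, the joint density of the $\langle a,u_i\rangle$ therefore lies between the densities of $N(0,(1-2\lambda^{-2})\mathbf I)$ and $N(0,(1+2\lambda^{-2})\mathbf I)$. The hazard rate of $|Z|$ at $y$ is at most $y+1$. So multiplying $y_i$ by $1+O(\lambda^{-2})$ changes $\mathbb P(|Z|\ge y_i)$ by a factor $1+O(1/\lambda)$. ∎
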